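\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ed}{\mathrm{ed}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\lcs}{\mathrm{lcs}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\hOh}{\widehat{\mathcal{O}}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\polylog}{polylog}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newenvironment{fullversion}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1} (Full version).}\itshape}{\par\medskip}

\title{Subpolynomial coresets and streaming \texorpdfstring{$k$}{k}-median clustering under the edit distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coresets and Streaming $k$-Median under the Edit Distance}
\institute{}

\begin{document}
\maketitle

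\begin{abstract}
Given a set $X$ of $n$ strings of length at most $\ell$, continuous $k$-median clustering under the unit-cost edit distance asks for a set $C$ of $k$ strings minimizing $\sum_{x\in X}\ed(x,C)$. An $\eps$-coreset is a weighted set that preserves this sum within a factor $1\pm\eps$ for every $C$. Under the Hamming distance, coresets need not grow with~$\ell$. Under the edit distance, the best bound we know of is the generic one, which is linear in~$\ell$.

We show that, for every fixed $\eps$, there is an $\eps$-coreset consisting of $\Oh(k\log^2(2k))\cdot\ell^{\Oh(\log\log\log\ell/\log\log\ell)}$ input strings, regardless of $n$ and of the alphabet. We also give a randomized one-pass algorithm that maintains an $\eps$-coreset of an insertion-only stream in $k\ell^{1+o(1)}\polylog n$ space and update time. A $(1+\eps)$-approximate clustering can be extracted within the same space, in time $\exp(k\ell^{o(1)}\polylog n)$. The exponent of $\ell$ in the coreset size is nearly optimal: over alphabets of size $3k\ell$, coresets made of input strings can require size $k\ell^{\Omega(1/\log\log\ell)}$ for $\eps=1/200$.

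\keywords{Streaming Algorithms \and Coresets \and $k$-Median Clustering \and Edit Distance \and Median String}
\end{abstract}

\section{Introduction}
To cluster a collection of sequences is to replace it by a few representatives that are close to most of its members. In the continuous \emph{$k$-median} problem, we are given $n$ points of a metric space and may place $k$ centers anywhere in the space. Each point pays its distance to the nearest center, and the total is to be minimized. The standard tool for large inputs is a \emph{coreset}, a small weighted set on which every choice of centers costs about as much as on the input.

For biological sequences, the distance of interest is the edit distance: the least number of insertions, deletions and substitutions turning one string into another. The case $k=1$ is the median string problem, which is NP-hard~\cite{HC00}. A finite metric space $\mathcal X$ has $\eps$-coresets of size $\tilde\Oh(k\eps^{-2}\log|\mathcal X|)$~\cite{FL11,CSS21}, and in general this is essentially optimal~\cite{CLSS22}. For strings of length $\ell$ the bound is about $k\ell$ strings, or $k\ell^2$ symbols. It saves nothing unless there are more strings than positions in a string. To the best of our knowledge, no bound sublinear in $\ell$ was known for the edit distance.

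Research has therefore concentrated on simpler string metrics. For the Ulam distance on permutations, Chakraborty, Das and Krauthgamer~\cite{CDK23} obtained a streaming $1.9999995$-approximation in $k^2\ell\polylog(n\ell)$ space. El Ghazi, Ellert, Huang and Starikovskaya~\cite{EEHS26} studied the Hamming distance as a step towards the edit distance. They maintain coresets of size independent of $n$ and $\ell$, and a $(1+\eps)$-approximate clustering, in $(\ell k+k^2)\polylog n$ space for fixed $\eps$. Their method embeds the strings into squared Euclidean space. The edit distance resists embeddings of this kind: already into $L_1$, it requires distortion $\Omega(\log\ell)$~\cite{KR09}, and in fact $\exp(\Omega(\sqrt{\log\ell\log\log\ell}))$~\cite{OAIl1}.

\paragraph*{Related Work.} The factor $2$ for the median was broken in polynomial time for the Ulam distance, and for a special case of the edit distance, in~\cite{CDK21}. Hardness of approximation for the Ulam median is shown in~\cite{ACCDN26}. For the distance between two given strings, Andoni, Krauthgamer and Onak~\cite{AKO10} obtained a polylogarithmic approximation by sampling one of the strings. More recently, $(1+\eps)$-approximations were obtained in subquadratic~\cite{MR26} and then almost-linear time~\cite{OAIscheme}. A coreset has a different task, as it must serve all of the exponentially many possible centers at once.

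\subsection{Results \& Overview}
We show that the edit distance itself has small coresets. In this overview, $\eps\in(0,1/2)$ is fixed and $\Oh_\eps$ hides a factor depending only on $\eps$.

\begin{theorem}[Simplified]\label{th:coreset}
Every weighted set of strings of length at most $\ell$, over any alphabet, has an $\eps$-coreset for $k$-median clustering under the edit distance that is a reweighted subset of size $\Oh_\eps(k\log^2(2k))\cdot\ell^{\Oh(\log\log\log\ell/\log\log\ell)}$.
\end{theorem}

Our streaming results assume an insertion-only stream, fixed in advance, over an integer alphabet of polynomial size.

\begin{theorem}[Simplified]\label{th:stream}
An $\eps$-coreset of a stream of $n$ strings of length at most $\ell$ can be maintained in $k\ell^{1+o(1)}\polylog n$ space and update time. With high probability, it is correct after every arrival.
\end{theorem}

\begin{theorem}[Simplified]\label{th:cluster}
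With the same space, update time and success probability, one can report on request a $(1+\eps)$-approximate $k$-median clustering of the strings seen so far. A request takes $\exp(k\ell^{o(1)}\polylog n)$ time.
\end{theorem}

The space is optimal up to a factor $\ell^{o(1)}\polylog n$. Indeed, on an input of $k$ distinct strings, any approximation algorithm must return that input, which takes $\Omega(k\ell)$ bits when $k\le 2^{\ell/2}$. Note that maintaining the coreset takes almost-linear time, whereas extracting centers from it does not take polynomial time.

In contrast with the Hamming distance, the dependence on $\ell$ in Theorem~\ref{th:coreset} cannot be removed, or even made polylogarithmic.

\begin{theorem}\label{th:lower}
For all $k$ and all sufficiently large $\ell$, there is a set of strings of length at most $\ell$, over an alphabet of size at most $3k\ell$, for which every $\frac1{200}$-coreset for $k$-median clustering that is a reweighted subset has size $k\cdot\ell^{\Omega(1/\log\log\ell)}$.
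\end{theorem}

Thus, for fixed $k$, fixed $\eps\le1/200$ and unrestricted alphabets, the worst-case size of a subset coreset is $\ell^{(\log\log\ell)^{-1+o(1)}}$.

The upper bounds rest on a compression statement (Theorem~\ref{th:profiles}). Relative to any $n$ strings, an arbitrary string $c$ has a description of $\ell^{o(1)}\log^2n$ bits that determines its distance to each of them within a factor $1\pm\eps$. Hence there are few essentially different centers, and importance sampling handles all of them.

To describe $c$, we take the nearest input string $z$ and arrange the edits from $z$ to $c$ in a tree. The distance from $c$ to a string $x$ is given by a dynamic program on this tree, which at each node minimizes over the ways to cut a substring of $x$ among the children. We would like to keep only a few random children per node, but there are too many cuts to compare using so small a sample. We therefore replace the dynamic program by a sequence of rounds. In each round, an online learner proposes a cut using \emph{earlier} rounds only, so that the current round enters through an average, which can be sampled. Each round multiplies the length of the description by $\polylog\ell$, and we prove that $\log^{0.9}\ell$ rounds suffice.

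Several ingredients have earlier sources. Sampling on a tree of substrings comes from~\cite{AKO10}, and the near-straightness of alignments at most scales is used in~\cite{MR26}. As far as we know, refining interval tables in rounds by online optimization originates in~\cite{OAIscheme}. We claim no credit for that idea, and we use no statement of that paper. Our learner is a form of optimistic exponential weights~\cite{RS13,SL14}, and our estimator is multilevel Monte Carlo~\cite{Giles08}. The passage from descriptions to coresets follows~\cite{Chen09,FL11,CSS21}. Building the tree on the edits, rather than on the positions, is what lets us obtain \emph{relative} error from a short description, however small the distances are.

The lower bound encodes the sum-check protocol~\cite{LFKN92} in nested cyclic shifts. Such shifts appear in the lower bound of~\cite{AKO10}, and interactive proofs were encoded in longest common subsequences in~\cite{CGLRR19}.

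\section{Preliminaries}
Logarithms are binary unless written $\ln$. The set of strings of length at most $\ell$ is $\Sigma^{\le\ell}$, and $\ed$ is the unit-cost edit distance. An \emph{interval} $I=[a,b)$ of a string $x$ is a pair of integers $0\le a\le b\le|x|$. Its length is $|I|=b-a$, and $x[I]$ is the corresponding substring. For $I'=[a',b')$, we put $\|I-I'\|=|a-a'|+|b-b'|$.

\begin{fact}[Folklore]\label{f:ed}
The edit distance is a metric, and $\ed(x,y)\ge\bigl||x|-|y|\bigr|$. The map $I\mapsto\ed(y,x[I])$ is $1$-Lipschitz. Moreover, $\ed(y_1\cdots y_m,x)$ is the minimum of $\sum_i\ed(y_i,x_i)$ over all factorizations $x=x_1\cdots x_m$.
\end{fact}

We assume $\ell\ge16$ and $\eps\in(0,1/2)$, and set
\[\Psi=2^{\eps^{-50}}\cdot\ell^{\log\log\log\ell/\log\log\ell}.\]
The notation $\hOh$ hides factors $\Psi^{\Oh(1)}\polylog n$. Dividing $\eps$ by a constant, or doubling $\ell$, does not affect such bounds. Also, $\Psi^{\Oh(1)}$ absorbs powers of $1/\eps$ and of $2^{\sqrt{\log\ell\log\log\ell}}$.

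\paragraph*{Weighted Sets and Clustering.} A weighted set $(X,w)$ is a finite collection of strings of $\Sigma^{\le\ell}$ with positive weights. Repeated strings count as separate elements. For a nonempty $C\subseteq\Sigma^{\le\ell}$, let $\ed(x,C)=\min_{c\in C}\ed(x,c)$ and $\nu(X,C)=\sum_{x\in X}w(x)\,\ed(x,C)$. We write $\OPT$ for the minimum of $\nu(X,C)$ over $|C|\le k$.

\begin{definition}[Coreset]
A weighted set $S$ is an \emph{$\eps$-coreset} of $X$ if $|\nu(S,C)-\nu(X,C)|\le\eps\,\nu(X,C)$ for all $C\subseteq\Sigma^{\le\ell}$ with $1\le|C|\le k$.
\end{definition}

A center longer than $2\ell$ is farther from every input string than the empty string is. Optimization over centers of unrestricted length is therefore covered by doubling $\ell$.

The following is our main technical result, proved in Section~\ref{s:profiles}. It is used only in the analysis, and our algorithms never construct the family $\Phi$.

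\begin{theorem}[Distance profiles]\label{th:profiles}
Let $Y\subseteq\Sigma^{\le\ell}$ contain at most $y$ strings, where $y\ge2$. There is a family $\Phi$ of at most $2^{H(y)}$ functions $Y\to\mathbb R$, with $H(y)=\Psi^{\Oh(1)}\log^2y$, such that every $c\in\Sigma^{\le\ell}$ has a \emph{profile} $\varphi_c\in\Phi$ satisfying
\[|\varphi_c(x)-\ed(x,c)|\le\eps\cdot\ed(x,c)\qquad\text{for all }x\in Y.\]
\end{theorem}

\paragraph*{Model of Computation.} The stream contains at most $n$ strings of weight one, where $n\ge k$ is known. It does not depend on the coins of the algorithm. Symbols are integers bounded by $(n\ell)^{\Oh(1)}$, and space is measured in words of $\Theta(\log(n\ell))$ bits. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-a}$ for any desired constant $a$.

\begin{fact}[\cite{AO12}]\label{f:ao}
A randomized algorithm approximates the edit distance of two binary strings of length $\ell$ within a factor $2^{\Oh(\sqrt{\log\ell\log\log\ell})}$, in time $\ell\cdot2^{\Oh(\sqrt{\log\ell\log\log\ell})}$ and with probability at least $2/3$.
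\end{fact}

Padding to equal length and applying a self-synchronizing binary code distort the distance by a factor $\Oh(\log(n\ell))$. Hence, for $x,y\in\Sigma^{\le\ell}$, we can compute in $\hOh(\ell)$ time an \emph{estimate} that w.h.p.\ lies in $[\ed(x,y),\beta\,\ed(x,y)]$, where $\beta=\hOh(1)$.

\section{Streaming Coreset Computation via Distance Profiles}
The construction has two steps. Step~1 assigns each string $x$ to a \emph{reference} $z(x)$ from a small set $Z$, with an upper bound $r(x)\ge\ed(x,z(x))$. We write $X_z$ for the strings assigned to $z$. Step~2 samples each string with a probability determined by this rough clustering.

\paragraph*{Tools for Step 1: Choosing References.}
We use Meyerson's rule~\cite{Meyerson01} with a guess $G$ for the optimum, as in~\cite{COP03}. When $x$ arrives, a \emph{run} with guess $G$ estimates its distance to each string of $Z$. Let $r$ be the smallest estimate, with $r=\infty$ if $Z$ is empty. With probability $\min(1,kr/G)$, the run adds $x$ to $Z$ and sets $z(x)=x$ and $r(x)=0$. Otherwise, it assigns $x$ to the reference attaining $r$ and sets $r(x)=r$. The \emph{bill} of the run is $|Z|G/k+\sum_xr(x)$. The run is abandoned once its bill exceeds $\alpha_0G$, where $\alpha_0=4(\log\ell+2)+12\beta$.

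\begin{lemma}\label{l:refs}
Assume that all estimates are correct. If a prefix of the stream has $\OPT\le G$, a run with guess $G$ survives this prefix with probability at least $1/2$.
\end{lemma}
\begin{proof}
Consider the run without the abandonment rule, and let $C$ be optimal. Group the strings by their nearest center and by the class $\{0\},[1,2),[2,4),\dots$ containing $\ed(x,C)$. There are at most $k(\log\ell+2)$ groups.

Within a group, the probabilities of joining $Z$, summed up to the first success, have expectation at most $1$. So the group adds at most $2G/k$ to the expected bill up to and including that success. Every later string $x$ of the group is within $3\,\ed(x,C)$ of $Z$, and adds at most $2r\le6\beta\,\ed(x,C)$ in expectation. The expected bill is thus at most $2(\log\ell+2)G+6\beta\,\OPT\le\alpha_0G/2$, and Markov's inequality applies.\qed
\end{proof}

\paragraph*{Tools for Step 2: Sampling.}
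In the next lemma we apply Theorem~\ref{th:profiles} to the sample instead of the input. This is what removes the dependence on $n$.

\begin{lemma}\label{l:sample}
Let $(X,w)$ have references with $\sum_xw(x)r(x)\le\alpha\,\OPT$, where $\alpha\ge1$. Form $S$ by keeping each $x$ independently with probability $p_x>0$ and weight $w(x)/p_x$. Suppose that $\sum_xp_x\le s$ and $|Z|\le s$, and that whenever $p_x<1$,
\[w(x)r(x)/p_x\le\OPT/m\qquad\text{and}\qquad w(x)/p_x\le w(X_{z(x)})/m'.\]
Let $\delta\in(0,1/2)$. If, for a sufficiently large absolute constant $A$,
\[s\ge A\log\tfrac1\delta,\qquad m'\ge A\alpha^2\eps^{-2}\log\tfrac{|Z|}\delta,\qquad m^2\ge A\eps^{-2}s\bigl(kH(5s)+\log\tfrac1\delta\bigr),\]
then $S$ is an $\Oh(\eps)$-coreset with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For a function $h$, write $S(h)=\sum_{x\in S}w(x)h(x)/p_x$. Call $S$ \emph{regular} if $|S|\le2s$ and, for all $z$, the weight of $S\cap X_z$ lies in $(1\pm\eps/\alpha)w(X_z)$. By Chernoff bounds, $S$ is regular with probability at least $1-\delta/10$. The triangle inequality gives, for every set $C$ of at most $k$ centers,
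\begin{equation}\label{e:refcost}
\sum_{z\in Z}w(X_z)\,\ed(z,C)\le\nu(X,C)+\alpha\,\OPT\le2\alpha\,\nu(X,C).
\end{equation}

\textsf{\bfseries One set of centers.} Fix $C$ and write $\ed(x,C)=\ed(z(x),C)+h(x)$, so that $|h(x)|\le r(x)$. By~\eqref{e:refcost}, a regular sample estimates the total of the first term within $2\eps\nu(X,C)$. The unbiased estimator $S(h)$ has variance at most $s\,\OPT^2/m^2$. By Chebyshev's inequality, with probability at least $1/2$ the sample is regular and $\nu(S,C)\in(1\pm3\eps)\nu(X,C)$. We then call it \emph{good for $C$}.

\textsf{\bfseries Two samples.} Let $S'$ be an independent copy of $S$, and condition on $U=S\cup S'$ and on $S\cap S'$. Each other element of $U$ has $p_x<1$ and goes to $S$ or to $S'$ by an independent fair coin. Suppose $|U|\le4s$, and apply Theorem~\ref{th:profiles} to $U\cup Z$.

Given $C$, let $\varphi=\min_{c\in C}\varphi_c$. For $x\in U$, let $\psi(x)$ be the point nearest to $\varphi(x)$ in the interval $\varphi(z(x))\pm2r(x)$. Write $\varphi(z(x))=\mu\,\ed(z(x),C)$ with $|\mu-1|\le\eps$. The interval contains $\mu\,\ed(x,C)$, so $\psi(x)$ lies between this number and $\varphi(x)$. Therefore
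\begin{equation}\label{e:psi}
\psi(x)\in(1\pm\eps)\,\ed(x,C)\qquad\text{for all }x\in U.
\end{equation}
As $C$ varies, there are at most $2^{kH(5s)}$ functions $h(x)=\psi(x)-\varphi(z(x))$, and each has $|h(x)|\le2r(x)$. By Hoeffding's inequality, each violates $|S(h)-S'(h)|\le\eps\,\OPT$ with probability at most $2\exp(-\eps^2m^2/(32s))$. (If $\OPT=0$, then $h=0$.) So the event $\mathcal E$ that $|U|\le4s$ and some $h$ violates this bound has probability at most $\delta/10$.

\textsf{\bfseries All sets of centers.} Suppose that $S$ is regular, $S'$ is good for $C$, and $\mathcal E$ does not occur. By~\eqref{e:refcost}, the two samples differ by at most $8\eps\nu(X,C)$ on the function $\varphi(z(\cdot))$. Hence $|S(\psi)-S'(\psi)|\le9\eps\nu(X,C)$. With~\eqref{e:psi}, this gives $\nu(S,C)\in(1\pm a\eps)\nu(X,C)$ for an absolute constant $a$.

If $S$ is not an $a\eps$-coreset, choose a violating $C$ as a function of $S$. Then $S'$ is good for $C$ with probability at least $1/2$, in which case $S$ is irregular or $\mathcal E$ occurs. The probability that $S$ is not an $a\eps$-coreset is thus at most $2(\delta/10+\delta/10)\le\delta$.\qed
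\end{proof}

\paragraph*{Combining the Pieces.} In both proofs below, we first divide $\eps$ by a suitable constant.

\begin{fullversion}{th:coreset}
Every weighted set in $\Sigma^{\le\ell}$ has an $\eps$-coreset that is a reweighted subset of size $k\log^2(2k)\,\Psi^{\Oh(1)}$. For rational weights, one can be computed in polynomial time with probability at least $4/5$.
\end{fullversion}
\begin{proof}
Restricting the centers to $X$ loses a factor of at most $2$. A constant-factor algorithm for metric $k$-median~\cite{JV01} therefore gives at most $k$ references with $W=\sum_xw(x)r(x)\le\alpha\,\OPT$, where $r(x)=\ed(x,z(x))$ and $\alpha=\Oh(1)$. Set
\[p_x=\min\Bigl(1,\ \alpha m\frac{w(x)r(x)}{W}+m'\frac{w(x)}{w(X_{z(x)})}\Bigr),\]
omitting the first summand if $W=0$. Take $\delta=1/10$, $m'=\Theta(\eps^{-2}\log(2k))$, $m\ge km'$ and $s=(\alpha+1)m$. The last condition of Lemma~\ref{l:sample} becomes $m\ge k\Psi^{\Oh(1)}\log^2m$, which holds for a suitable $m=k\log^2(2k)\Psi^{\Oh(1)}$. Finally, $|S|\le2s$ with probability at least $99/100$.\qed
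\end{proof}

\begin{fullversion}{th:stream}
There is a one-pass algorithm that maintains a reweighted subset of $\hOh(k)$ strings of the stream, using $\hOh(k\ell)$ space and update time. W.h.p., after every arrival, this subset is an $\eps$-coreset of the strings seen so far.
\end{fullversion}
\begin{proof}
For each power of two $G\in[1,2n\ell]$, we execute $\Theta(\log n)$ independent runs. Each run keeps its own sample, using separate coins. If $x$ is the $j$-th string assigned to $z(x)$, then $p_x$ is $\min(1,2mr(x)/G+m'/j)$ rounded up to a power of two. We output the sample of the first surviving run with the smallest guess.

\textsf{\bfseries Correctness.} All estimates are correct w.h.p., so in the analysis we may replace any incorrect one by the true distance. By Lemma~\ref{l:refs}, w.h.p.\ the selected run has $G\le\max(1,2\,\OPT)$ after every arrival. Fix such an outcome of Step~1 for all runs.

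If $G=1$, every string at positive distance from $Z$ becomes a reference, so all $r(x)$ vanish. Otherwise $G\le2\,\OPT$. In both cases, $\sum_xr(x)\le\alpha\,\OPT$ with $\alpha=2\alpha_0$, and the two conditions of Lemma~\ref{l:sample} on individual probabilities hold. A surviving run has $|Z|\le\alpha_0k$. If $m\ge km'(1+\ln n)$, it also has
\[\textstyle\sum_xp_x\le4\alpha_0m+2\alpha_0km'(1+\ln n)\le6\alpha_0m=:s.\]
For $\delta=(n\ell)^{-\Theta(1)}$, the remaining conditions hold with suitable $m'=\hOh(1)$ and $m=\hOh(k)$. A union bound over the prefixes completes the argument.

\textsf{\bfseries Space and time.} We halt if a sample exceeds $2s$ strings, which w.h.p.\ never happens. Each of the $\hOh(1)$ runs then stores $\hOh(k)$ strings and counters, and computes $\hOh(k)$ estimates per arrival.\qed
\end{proof}

\section{\texorpdfstring{A Streaming Algorithm for $k$-Median Clustering}{A Streaming Algorithm for k-Median Clustering}}
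It remains to solve the problem on the coreset without exceeding the space bound.

\begin{fullversion}{th:cluster}
There is a one-pass algorithm with $\hOh(k\ell)$ space and update time that, on request, outputs at most $k$ centers in $2^{\hOh(k)}$ time and $\hOh(k\ell)$ space. W.h.p., every output is a $(1+\eps)$-approximation for the strings seen so far, even against centers of unrestricted length.
\end{fullversion}
\begin{proof}
Apply Theorem~\ref{th:stream} with $2\ell$ and $\eps/3$. The coreset has $s=\hOh(k)$ strings, with integer weights at most $n$. An optimal solution for it has approximation ratio at most $(1+\eps/3)/(1-\eps/3)\le1+\eps$. To find one, we enumerate the partitions of the coreset into at most $k$ parts and compute a weighted median of each part.

A median corresponds to a shortest path in the multiple-alignment graph~\cite{Sankoff75}. Its vertices are the at most $(\ell+1)^s$ tuples of prefix lengths. An arc advances a nonempty subset of the strings by one symbol, and the other strings contribute a gap. The arc costs the least weighted number of disagreements between this column and a single symbol or gap. Paths have at most $s\ell$ arcs.

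We find a shortest path by Savitch's recursion~\cite{Savitch70}, which tries every middle vertex and recurses on both halves. It stores $\Oh(\log(s\ell))$ vertices at a time and takes $\ell^{\Oh(s\log(s\ell))}=2^{\hOh(k)}$ time. The resulting medians are optimal, so they have length at most $2\ell$.\qed
\end{proof}

\section[Proof of the profile theorem]{Proof of Theorem~\ref{th:profiles}}\label{s:profiles}
We define tables that stand in for the edit distance, prove that they are accurate, and then compress them. The parameters are $\lambda=\log\ell$ and
\[K=\lfloor\lambda^{1/50}\rfloor,\quad T=\lceil\lambda^{9/10}\rceil,\quad\theta=\lambda^{-2/5},\quad\omega=8K^2\theta,\quad q=\lceil7\log\lambda\rceil.\]
Until the final paragraph of the section, $\lambda$ is larger than a suitable absolute constant. In particular, $\omega\le1/4$.

\paragraph*{Learning with Decreasing Losses.}
Let $\Pi$ be a finite nonempty set, let $L^0,\dots,L^T\colon\Pi\to\mathbb R$, and put $\eta=\omega^{-1/2}+2$. For $t\ge1$, define a probability distribution on $\Pi$ by
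\begin{equation}\label{e:policy}
p^t(\pi)\ \propto\ \exp\Bigl(-\eta\sum_{s=1}^{t-1}L^s(\pi)-\eta L^{t-1}(\pi)-2\bigl(L^0(\pi)-L^{t-1}(\pi)\bigr)\Bigr).
\end{equation}
It depends only on $L^0,\dots,L^{t-1}$. The point of the next lemma is that its error term does not grow with $T$.

\begin{lemma}\label{l:learn}
Suppose that $L^0\ge L^1\ge\dots\ge L^T\ge L^0-2$ pointwise, and that $\max L^t-\min L^t\le\omega$ for every $t$. Then, for every $\pi\in\Pi$,
\[\sum_{t=1}^T\langle p^t,L^t\rangle\le\sum_{t=1}^TL^t(\pi)+\sqrt\omega\,(\ln|\Pi|+4).\]
\end{lemma}
\begin{proof}
Let $w^t=\exp(-\eta\sum_{s=1}^tL^s-2(L^0-L^t))$, $W^t=\sum_\pi w^t(\pi)$ and $\Delta=L^{t-1}-L^t$. Since $p^t\propto w^{t-1}e^{-\eta L^{t-1}}$, we have
\[\frac{W^t}{W^{t-1}}=\frac{\langle p^t,e^{\Delta/\sqrt\omega}\rangle}{\langle p^t,e^{\eta L^{t-1}}\rangle}.\]
Write $\Delta=\mu+\bar\Delta$ with $\mu=\min\Delta\ge0$, so that $0\le\bar\Delta\le2\omega$. As $e^y\le1+y+y^2$ on $[0,1]$, we get $e^{\bar\Delta/\sqrt\omega}\le1+\eta\bar\Delta$. The numerator is therefore at most $e^{\eta\langle p^t,\Delta\rangle}$. By Jensen's inequality, the denominator is at least $e^{\eta\langle p^t,L^{t-1}\rangle}$. Hence $\ln W^t-\ln W^{t-1}\le-\eta\langle p^t,L^t\rangle$. Sum over $t$, and use $W^0=|\Pi|$, $\ln W^T\ge-\eta\sum_{t=1}^TL^t(\pi)-4$ and $1/\eta\le\sqrt\omega$.\qed
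\end{proof}

\paragraph*{Step 1: The Tables.}
Fix strings $c,z$ of length at most $\ell$ with $D=\ed(c,z)\ge1$. Let $N=K^d$ be the least power of $K$ that is at least $D$. Then $N\le KD$ and $d=\Oh(\lambda/\log\lambda)$, so $d\le\lambda$. Cutting an optimal alignment between consecutive edits gives factorizations $c=c_1\cdots c_N$ and $z=z_1\cdots z_N$, with empty factors allowed, such that $\ed(c_i,z_i)\le1$.

Place these factors at the leaves of a complete $K$-ary tree. For a node $v$, let $N_v$ be the number of leaves below it, and let $c_v,z_v$ be the concatenations of their factors. Thus $\ed(c_v,z_v)\le N_v$. The children of $v$ are $v_1,\dots,v_K$.

The following definitions are made for every string $x$, which we omit from the notation. For an interval $I$ of $x$, its \emph{cost} and \emph{drift} at $v$ are
\[e_v(I)=\ed(c_v,x[I]),\qquad\dr_v(I)=|I|-|z_v|.\]
A \emph{$v$-interval} is an interval whose endpoints are multiples of $g_v=\lceil N_v/\lambda^2\rceil$. For an internal node $v$, a \emph{split} of a $v$-interval $J$ is a partition $\pi=(J_1,\dots,J_K)$ of $J$ into consecutive, possibly empty, $v$-intervals with $|\dr_{v_i}(J_i)|\le2KN_v$ for all $i$. The split is \emph{balanced} if
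\[|\dr_{v_i}(J_i)-\dr_v(J)/K|\le\theta N_v\qquad\text{for all }i.\]
Given $J$, each cut point of a split lies within $2K^2N_v$ of a fixed position, so it takes at most $4K^2\lambda^2+1\le\lambda^3$ values. Hence $J$ has at most $\lambda^{3K}$ splits, and each $J_i$ takes at most $\lambda^6$ values.

We define tables $f^t_v$ for $0\le t\le T$, from the leaves upwards. Round $0$ ignores the edits:
\[f_v^0(I)=\ed(z_v,x[I])+N_v.\]
At a leaf, $f^t_v=e_v$ for $t\ge1$. At an internal node, the \emph{loss} of a split in round $t$ is
\[L^t(\pi)=\frac1{N_v}\sum_{i=1}^Kf^t_{v_i}(J_i).\]
Let $p^t_J$ be the distribution~\eqref{e:policy} on the balanced splits of $J$. For $t\ge1$, set
\begin{align}
R^t_v(J)&=N_v\cdot\min\Bigl\{\min_{\pi\text{ split of }J}L^{t-1}(\pi),\ \langle p_J^t,L^t\rangle\Bigr\},\label{e:raw}\\
f^t_v(I)&=\min\Bigl\{f^{t-1}_v(I),\ \min_{v\text{-interval }J}\bigl(R^t_v(J)+2\|I-J\|\bigr)\Bigr\}.\label{e:table}
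\end{align}
A term of~\eqref{e:raw} is $+\infty$ if its set of splits is empty.

\begin{lemma}\label{l:basic}
We have $e_v\le f^T_v\le\dots\le f^0_v\le e_v+2N_v$, and every $f_v^t$ is $2$-Lipschitz. In~\eqref{e:table}, it suffices to consider the at most $\lambda^5$ $v$-intervals $J$ with $\|I-J\|\le2N_v$. The losses of the balanced splits of any $J$ satisfy the hypotheses of Lemma~\ref{l:learn}.
\end{lemma}
\begin{proof}
The bounds on $f^0_v$ follow from the triangle inequality, and monotonicity holds by definition. By induction and Fact~\ref{f:ed}, $R^t_v(J)\ge e_v(J)$. So the term of $J$ in~\eqref{e:table} is at least $e_v(I)+\|I-J\|$. This proves $f^t_v\ge e_v$, and shows that a term with $\|I-J\|>2N_v$ exceeds $f^0_v(I)$. At most $(4\lambda^2+1)^2\le\lambda^5$ terms remain. Each table is a minimum of $2$-Lipschitz functions, so it is $2$-Lipschitz.

The losses decrease with $t$, by at most $2$ in total. Corresponding cut points of two balanced splits of $J$ differ by at most $2K\theta N_v$. So each of the $K$ summands of the loss changes by at most $8K\theta N_v$, and the losses differ by at most $8K^2\theta=\omega$.\qed
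\end{proof}

\paragraph*{Step 2: Accuracy.}
The first term of~\eqref{e:raw} lags one round behind the children. On its own it would need $d$ rounds, which is too many. We use it only at the few nodes where an optimal alignment is unbalanced.

\begin{lemma}\label{l:accurate}
Let $e=\ed(c,x)$. Then $e\le f^T_{\mathrm{root}}([0,|x|))\le e+\Oh((D+e)/K)$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:ed}, we can choose intervals $I_v$, with $I_{\mathrm{root}}=[0,|x|)$, such that the $I_{v_i}$ partition $I_v$ and $e_v(I_v)=\sum_ie_{v_i}(I_{v_i})$. Define the total excess
\[E_v=\sum_{t=1}^T\bigl(f^t_v(I_v)-e_v(I_v)\bigr).\]
By monotonicity, it suffices to bound $E_{\mathrm{root}}/T$.

Call an internal node \emph{active} if it and all its ancestors satisfy $e_v(I_v)\le KN_v$. The topmost non-active nodes form the \emph{frontier}. Their subtrees partition the leaves, and their costs sum to $e$. A frontier leaf has $E_v=0$, and any other frontier node has $E_v\le2TN_v\le2Te_v(I_v)/K$. So the excesses on the frontier sum to at most $2Te/K$.

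\textsf{\bfseries One active node.} Let $v$ be active. By Fact~\ref{f:ed},
\begin{equation}\label{e:drift}
|\dr_{v_i}(I_{v_i})|\le e_{v_i}(I_{v_i})+N_{v_i}\le(K^2+1)N_{v_i}.
\end{equation}
Round all endpoints of $I_{v_1},\dots,I_{v_K}$ down to multiples of $g_v$. Each endpoint and each drift changes by at most $g_v-1\le N_v/\lambda^2$. By~\eqref{e:drift}, we obtain a split $\pi_v$ of a $v$-interval $J$. By the Lipschitz property, for every $t$,
\[N_vL^t(\pi_v)+2\|I_v-J\|\le\sum_if^t_{v_i}(I_{v_i})+8KN_v/\lambda^2.\]
If $\pi_v$ is balanced, we bound $R_v^t(J)$ by the second term of~\eqref{e:raw} and apply Lemma~\ref{l:learn}. Its error term is at most $\sqrt\omega(3K\ln\lambda+4)=\Oh(K^3\lambda^{-1/5})$. Otherwise, we use the first term of~\eqref{e:raw} and $\sum_{t=1}^TL^{t-1}(\pi_v)\le\sum_{t=1}^TL^t(\pi_v)+2$. This gives
\begin{equation}\label{e:excess}
E_v\le\sum_iE_{v_i}+\frac{8KTN_v}{\lambda^2}+
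\begin{cases}\Oh(K^3\lambda^{-1/5})N_v&\text{if $\pi_v$ is balanced,}\\2N_v&\text{otherwise.}\end{cases}
\end{equation}

\textsf{\bfseries Unbalanced nodes are rare.} Let $\sigma_v=\dr_v(I_v)/N_v$. This is the average of the $\sigma_{v_i}$, so
\[\sum_iN_{v_i}(\sigma_{v_i}-\sigma_v)^2=\sum_iN_{v_i}\sigma_{v_i}^2-N_v\sigma_v^2.\]
Summed over the active nodes, the right-hand side telescopes, and by~\eqref{e:drift} the sum is at most $4K^4N$. Suppose that $\pi_v$ is unbalanced. As $2/\lambda^2\le\theta/2$, some child has $|\dr_{v_i}(I_{v_i})-\dr_v(I_v)/K|>\theta N_v/2$, that is, $|\sigma_{v_i}-\sigma_v|>K\theta/2$. The left-hand side is then at least $K\theta^2N_v/4$. Hence the values $N_v$ of these nodes sum to at most $16K^3N/\theta^2=16K^3\lambda^{4/5}N$.

\textsf{\bfseries Summation.} The values $N_v$ of all internal nodes sum to $dN\le\lambda N$. Unfolding~\eqref{e:excess} and using $K^5\le\lambda^{1/10}$, we obtain
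\[\frac{E_{\mathrm{root}}}T\le\frac{2e}K+\frac{8KN}\lambda+\Oh\Bigl(\frac{K^3\lambda^{4/5}N}{T}\Bigr)=\Oh\Bigl(\frac eK+\frac N{K^2}\Bigr).\]
The lemma follows from $N\le KD$.\qed
\end{proof}

\paragraph*{Step 3: Compression.}
For a random variable $V$, write $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. We need two standard inequalities. For any $M\le\lambda^7$ random variables,
\begin{equation}\label{e:max}
\bigl\|\max_i|V_i|\bigr\|_q\le M^{1/q}\max_i\|V_i\|_q\le2\max_i\|V_i\|_q.
\end{equation}
By the Marcinkiewicz--Zygmund inequality, the mean $\bar V$ of $M$ independent copies of $V$ satisfies
\begin{equation}\label{e:mz}
\|\bar V-\mathbb EV\|_q=\Oh\bigl(\sqrt{q/M}\bigr)\cdot\|V\|_q.
\end{equation}

\begin{definition}[Sketch]
A \emph{$\gamma$-sketch} of $f^t_v$ is a random sequence of fixed length, each entry being a symbol of $c$ or an integer in $[0,\ell]$, whose distribution does not depend on $x$. It comes with a decoder that depends only on $\ell$, $t$, $\gamma$ and the height of $v$. Given the sketch, $z_v$, $x$ and $I$, the decoder returns a number $\hat f$. For every fixed $x$ and $I$, we require $\|\hat f-f^t_v(I)\|_q\le\gamma N_v$.
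\end{definition}

\begin{lemma}\label{l:sketch}
There is an absolute constant $A$ such that, for every node $v$ of height $j$, every $t\le T$ and every $\gamma>0$, the table $f^t_v$ has a $\gamma$-sketch of length at most $B_{j,t}/\gamma^3$, where $B_{j,t}=(Aq)^j\lambda^{8t}$.
\end{lemma}
\begin{proof}
We use induction on $j+t$. If $t=0$, the decoder can compute the table from the empty sketch. If $\gamma\ge1$, the sketch is again empty, and the decoder returns $f^0_v(I)-N_v$, which is accurate enough by Lemma~\ref{l:basic}. Otherwise, at a leaf, three entries describe the edit from $z_v$ to $c_v$.

Now let $j,t\ge1$ and $\gamma<1$, and put $b=\lceil\log(1/\gamma)\rceil$. We construct an $\Oh(\gamma)$-sketch from the following parts, all drawn independently.
\begin{enumerate}
\item[(a)] The lengths $|z_{v_1}|,\dots,|z_{v_K}|$. They determine the strings $z_{v_i}$ and all the splits.
\item[(b)] A $\gamma$-sketch of $f_v^{t-1}$.
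\item[(c)] A $(\gamma/\lambda^2)$-sketch of $f^s_{v_i}$ for every $i\le K$ and $s<t$.
\item[(d)] For each $h=1,\dots,b$, a list of $q\cdot6^{b-h}$ samples. A sample consists of a uniform index $i$, a $2^{-h}$-sketch of $f^t_{v_i}$, and a $2^{-(h-1)}$-sketch of $f^t_{v_i}$.
\end{enumerate}

\textsf{\bfseries The current round.} Fix a split $\pi=(J_1,\dots,J_K)$. Let $F_{i,h}$ be the estimate of $f^t_{v_i}(J_i)/N_{v_i}$ given by a $2^{-h}$-sketch. The values $F_{i,0}$ are deterministic and known to the decoder. A sample in list $h$ yields $V_h=F_{i,h}-F_{i,h-1}$, and $\|V_h\|_q\le3\cdot2^{-h}$. Let $\bar V_h$ be the mean over list $h$, and set
\[\hat L^t(\pi)=\frac1K\sum_iF_{i,0}+\sum_{h=1}^b\bar V_h.\]
Its expectation telescopes to $\frac1K\sum_i\mathbb EF_{i,b}$, which is within $2^{-b}$ of $L^t(\pi)$. By~\eqref{e:mz},
\begin{equation}\label{e:current}
\|\hat L^t(\pi)-L^t(\pi)\|_q\le2^{-b}+\Oh(2^{-b})\sum_{h=1}^b(2/\sqrt6)^{b-h}=\Oh(\gamma).
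\end{equation}

\textsf{\bfseries The earlier rounds.} Fix a $v$-interval $J$. The losses of its splits in rounds $s<t$ involve at most $KT\lambda^6\le\lambda^7$ values $f^s_{v_i}(J_i)/N_{v_i}$. Let $\rho$ be the largest error in their estimates from~(c). By~\eqref{e:max}, $\|\rho\|_q\le2\gamma/\lambda^2$. All these losses, and hence the first term in the minimum~\eqref{e:raw}, are estimated within $\rho$.

Compute a distribution $\hat p$ by~\eqref{e:policy} from the estimated losses. Each exponent changes by at most $(\eta T+2)\rho\le\lambda^2\rho$. When the exponents move in a direction $u$, the derivative of $p(\pi)$ is $p(\pi)(u(\pi)-\langle p,u\rangle)$, and the absolute values of these derivatives sum to at most $2\max|u|$. Thus $\sum_\pi|\hat p(\pi)-p^t_J(\pi)|\le2\lambda^2\rho$. Since $L^t$ varies by at most $\omega$ over the balanced splits,
\[|\langle\hat p,\hat L^t\rangle-\langle p^t_J,L^t\rangle|\le2\omega\lambda^2\rho+\langle\hat p,|\hat L^t-L^t|\rangle.\]
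The distribution $\hat p$ is independent of~(d). Conditioning on it and using convexity and~\eqref{e:current}, we see that the last term has norm $\Oh(\gamma)$. In particular, no union bound over the splits is needed. We have thus estimated $R^t_v(J)$ with an error of norm $\Oh(\gamma)N_v$.

\textsf{\bfseries The table.} By Lemma~\ref{l:basic}, $f^t_v(I)$ is a minimum of at most $\lambda^5+1$ terms. One of them is estimated by~(b), and the others as above. By~\eqref{e:max}, the error of the minimum has norm $\Oh(\gamma)N_v$. Starting from $\gamma$ divided by an absolute constant therefore yields a $\gamma$-sketch.

\textsf{\bfseries Length.} Part~(d) has length at most $\sum_hq\,6^{b-h}(1+2\cdot8^hB_{j-1,t})=\Oh(qB_{j-1,t}/\gamma^3)$. The total length is therefore at most $\gamma^{-3}$ times
\[\Oh\bigl(K+B_{j,t-1}+\lambda^7B_{j-1,t-1}+qB_{j-1,t}\bigr)=\Oh(1/\lambda+1/A)\cdot B_{j,t}.\]
The hidden constants do not depend on $A$, so this is at most $B_{j,t}$ when $A$ and $\lambda$ are large enough.\qed
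\end{proof}

\paragraph*{Counting the Profiles.}
Let $c\in\Sigma^{\le\ell}$. Replace all symbols of $c$ that do not occur in $Y$ by one new symbol. This preserves the distances to $Y$, and every symbol now takes $\Oh(\log(y\ell))$ bits. Let $z$ be a string of $Y$ nearest to $c$. If $c=z$, the index of $z$ describes $c$. Otherwise, $1\le D\le\ed(c,x)$ for all $x\in Y$.

Take a $K^{-2}$-sketch of $f^T_{\mathrm{root}}$. By Lemma~\ref{l:accurate}, Markov's inequality and $N\le KD$, for each $x\in Y$ it gives $\ed(c,x)$ within a factor $1\pm\Oh(1/K)$ with probability at least $9/10$. By Lemma~\ref{l:sketch}, the logarithm of its length is
\[\Oh(d\log q+T\log\lambda)=\Oh(\lambda\log\log\lambda/\log\lambda)=\Oh(\log\Psi).\]
With positive probability, the median over $\Oh(\log y)$ independent sketches is accurate for all $x\in Y$ at once. Fix such sketches. Together with $d$ and the index of $z$, they take $\Psi^{\Oh(1)}\log^2y$ bits. Let $\Phi$ consist of the functions decoded from all descriptions of this length.

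This proves the theorem when $\lambda\ge(a/\eps)^{50}$, for a large absolute constant $a$. In the remaining case, $\ell\le2^{(a/\eps)^{50}}\le\Psi^{\Oh(1)}$, and we describe $c$ symbol by symbol. This completes the proof of Theorem~\ref{th:profiles}.

\section[Proof of the lower bound]{Proof of Theorem~\ref{th:lower}}
We construct strings such that a center can be close to any chosen subset of them and far from the others.

\begin{lemma}\label{l:shatter}
For every sufficiently large $d$, there are strings $x_i$ for $i\in\{0,1\}^d$ and $c_S$ for $S\subseteq\{0,1\}^d$, all of one length $L\le d^{\Oh(d)}$ and over an alphabet of size at most $3L$, such that $\ed(c_S,x_i)\le0.94L$ if $i\in S$, and $\ed(c_S,x_i)\ge0.95L$ otherwise.
\end{lemma}
\begin{proof}
Fix a prime $p\in[10^5d,2\cdot10^5d]$. Let $f,g\colon\F_p^d\to\F_p$ be the multilinear extensions of the indicators of $S$ and $\{i\}$. The sum of $fg$ over $\{0,1\}^d$ is $1$ if $i\in S$, and $0$ otherwise. Fix also a Boolean circuit of fan-in two, with $B=\log^{\Oh(1)}p$ wires, that tests whether four elements $\alpha,\beta,a,b$ of $\F_p$ satisfy $\beta-\alpha=ab$.

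\textsf{\bfseries The tree.} Each string is a concatenation of equal-length words, placed at the leaves of an ordered tree with two kinds of levels.
\begin{itemize}
\item At a \emph{share level modulo $P$}, a node has $Pp$ children, numbered from $0$. Child $a$ carries the share $a\bmod P$.
\item At a \emph{challenge level}, a node has $p$ children, which carry the elements of $\F_p$.
\end{itemize}
From the root, there are $d$ phases, each consisting of two share levels modulo $p$ and then one challenge level. They are followed by $B^2$ share levels modulo $2$. For large $d$, there are at most $4d$ levels.

A \emph{pair} consists of a node in the tree of $c_S$ and a node of the same depth in the tree of $x_i$, whose paths carry the same challenges. At each share level above it, the pair determines a \emph{message}: the share on the side of $x_i$ minus the share on the side of $c_S$. Let $a_j,b_j$ be the messages and $r_j$ the challenge of phase $j$. Define \emph{claims} by $\kappa_0=1$ and
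\[\kappa_j=h_j(r_j),\qquad\text{where }h_j(Y)=a_jY^2+b_jY+(\kappa_{j-1}-a_j-b_j)/2.\]
The claim $\kappa_j$ is \emph{true} if it equals $\sum_{y\in\{0,1\}^{d-j}}(fg)(r_1,\dots,r_j,y)$. In particular, $\kappa_0$ is true if and only if $i\in S$.

As $a_j,b_j$ vary, $h_j$ ranges over all polynomials of degree at most two with $h_j(0)+h_j(1)=\kappa_{j-1}$. If $\kappa_{j-1}$ is true, some messages therefore make $\kappa_j$ true for every $r_j$. If it is false, then for any messages, at most two values of $r_j$ make $\kappa_j$ true.

\textsf{\bfseries The leaves.} Given the challenges $r$, the claim $\kappa_d$ is affine in the messages. So $\kappa_d=\beta-\alpha$, where $\alpha$ depends only on the path in the tree of $c_S$, and $\beta$ only on the path in the tree of $x_i$. The claim is true if and only if the circuit accepts $(\alpha,\beta,f(r),g(r))$.

We check this with the quadratic test of~\cite{ALMSS98}. The last $B^2$ messages form a matrix $M\in\F_2^{B\times B}$, with diagonal $w$. Write $\Oh(B)$ equations stating that $w$ is the list of wire values of an accepting computation on this input. Replace each product $w_aw_b$ by $M_{ab}$, so that the equations become affine in $M$ and the input bits. A \emph{test} consists of a subset of the equations and two vectors $\sigma,\tau\in\F_2^B$. It passes if the sum of the chosen equations holds and $\sigma^\top M\tau=(\sigma^\top w)(\tau^\top w)$.

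If $\kappa_d$ is true, some $M$ passes all tests. If it is false, every $M$ either violates an equation or differs from $ww^\top$, and so fails at least a quarter of the tests. The outcome of a test depends on four affine forms. Each is the sum of a bit determined by $S$ and the leaf of $c_S$, and a bit determined by $i$ and the leaf of $x_i$.

To form a leaf word, repeat the list of all tests $p$ times, and give each entry $16$ positions, indexed by $y\in\F_2^4$. In $c_S$, write $1$ at position $y$ if the test would pass with $y$ as the four bits of the other side, and write $0$ otherwise. In $x_i$, write $1$ at the position given by its own four bits, and $2$ elsewhere. Finally, tag every symbol with the challenges $r$ and its position in the leaf word. The two words of a leaf pair then agree in exactly one position per passed entry. The strings have length $L\le p^{8d}\cdot16p\cdot2^{\Oh(B)}=d^{\Oh(d)}$, and at most $3L$ symbols are used.

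\textsf{\bfseries The case $i\in S$.} Align the two trees from the top. At a challenge level, align equal challenges. At a share level modulo $P$, let $s\in[0,P)$ be the message that keeps the claims true, or the appropriate entry of an $M$ that passes all tests. Align child $a$ of $c_S$ with child $a+s$ of $x_i$. The $2s$ unaligned children cost at most a fraction $2/p$ of the length of the node. In all aligned leaves, every test passes. Hence $\ed(c_S,x_i)\le(15/16+8d/p)L\le0.94L$.

\textsf{\bfseries The case $i\notin S$.} Call a pair \emph{false} if its latest claim is false. Let $L_u$ be the length of the word of a node of height $u$, and let $\lcs$ denote the length of a longest common subsequence. We show that, for all substrings $U,V$ of the two words of a false pair of height $u$,
\begin{equation}\label{e:lcs}
\lcs(U,V)\le\frac3{64}|U|+\frac{5u}p(|U|+|V|)+\frac{5L_u}p.
\end{equation}
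For $u=0$, only equal positions can match. The matching positions have period $L_0/p$ and density at most $\frac34\cdot\frac1{16}$, which gives~\eqref{e:lcs}.

For $u\ge1$, divide a common subsequence into maximal pieces that stay within one child on each side. The pieces span disjoint substrings of $U$ and of $V$, and there are at most $(|U|+|V|)/L_{u-1}+3$ of them. Because of the tags, each piece lies in a pair, and all but at most two of these pairs are false. By induction, the pieces have total length at most
\[\frac3{64}|U|+\frac{5(u-1)}p(|U|+|V|)+\Bigl(\frac{|U|+|V|}{L_{u-1}}+3\Bigr)\frac{5L_{u-1}}p+2L_{u-1}.\]
This implies~\eqref{e:lcs}, since $15/p+2\le5$ and $L_{u-1}\le L_u/p$. The pair of roots is false, so $\lcs(c_S,x_i)\le(3/64+45d/p)L\le0.05L$. Therefore $\ed(c_S,x_i)\ge L-\lcs(c_S,x_i)\ge0.95L$.\qed
\end{proof}

Choose $d=\Theta(\log\ell/\log\log\ell)$ with $L\le\ell$. Let $X$ consist of $k$ copies of the strings $x_i$, over disjoint alphabets, so that $|X|=k2^d$. Strings over different alphabets are at the largest possible distance, $L$. Suppose that a reweighted subset $Q$ with $|Q|\le|X|/200$ is a $\frac1{200}$-coreset.

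Using one center per copy, choose $C$ so that the strings of $Q$ are within $0.94L$ of $C$ and all others are at distance at least $0.95L$. Choose $C'$ with the roles of $Q$ and $X\setminus Q$ exchanged. Then $\nu(Q,C)\le\frac{94}{95}\nu(Q,C')$, whereas
\[\nu(X,C)\ge0.945\,L|X|\ge\nu(X,C').\]
The coreset property gives $\frac{199}{200}\nu(X,C)\le\frac{94}{95}\cdot\frac{201}{200}\nu(X,C)$, which is false. Hence $|Q|>k2^d/200$, and Theorem~\ref{th:lower} follows.

\end{document}
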